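# Robust Treatment Decisions with Finitely Many Time-Invariant Scenarios and Few Treatment Changes: An Almost Fully Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient's transition probabilities are uncertain, but they are not redrawn at every visit. Robust Markov decision processes (MDPs) that respect this fact are hard in general. We study the case in which nature chooses one of finitely many time-invariant scenarios, total reward lies in $[0,1]$, and the patient changes regimen at most $h$ times. With horizon $T$ and regimen set $\mathcal M$, a randomized algorithm finds a history-dependent policy within $\varepsilon$ of the max-min optimum. Its running time is a fixed polynomial in the model size times $(|\mathcal M|T)^{O(h)}(h/\varepsilon)^{O(h\log\log(h/\varepsilon))}$.

The main step is a theorem on optimal stopping. Suppose that rewards lie in $[0,1]$ and that the process, Markov or not, can be simulated from any history. Then the optimal value can be estimated to additive error $\varepsilon$ in $(T+1)^3(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ operations. The best earlier bound we know for this model that is polynomial in $T$ at fixed accuracy is $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$.

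Under the randomized Gap Exponential Time Hypothesis, an exponent linear in $h$ is necessary when transitions depend on treatment. With interval uncertainty in place of the scenario list, approximation is NP-hard even for monotone rewards and risks.

*Key words:* robust Markov decision process; time-invariant uncertainty; optimal stopping; approximation scheme; medical decision making

## 1. Introduction

Managing a chronic disease means making a few consequential decisions over many visits, using transition probabilities that are known only imprecisely. Robust dynamic programming protects against this imprecision by letting nature choose a new transition probability matrix (TPM) at every epoch (Iyengar 2005, Nilim and El Ghaoui 2005). This is computationally convenient, but it guards against fluctuations that a fixed unknown TPM cannot produce.

Zhang, Steimle, and Denton (2017) formulated a robust treatment model together with its time-invariant counterpart. They showed that the two agree under monotonicity and increasing failure rate (IFR) conditions, but their diabetes data violated IFR. They also evaluated their policies on 1,000 sampled time-invariant TPMs. The sampled worst case was much milder than the theoretical one, which suggested that their criterion may be overly conservative. Their methods could evaluate the sampled worst case but could not optimize it.

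Optimizing over a list of time-invariant scenarios is a multi-model MDP, and such problems are hard in general (Buchholz and Scheftelowitsch 2019, Steimle et al. 2021). For Markov policies, Li (2025) gives hardness results with only two scenarios. Exact dynamic programming must track either a posterior over the scenarios or the patient's transition counts. The number of possible values can be exponential in the number of scenarios or of health states.

The treatment model has a feature that general MDPs lack: medications are added but not withdrawn, so there are few changes. Between changes, the physician faces an optimal stopping problem for a non-Markov process that is easy to simulate.

Such problems have a long literature. Nested simulation is exponential in the horizon (Broadie and Glasserman 1997, Kearns et al. 2002). Martingale duality gives upper bounds (Rogers 2002, Haugh and Kogan 2004), which can be improved iteratively (Chen and Glasserman 2007). Goldberg and Chen (2018) obtained a scheme that is polynomial in $T$ at fixed accuracy, using $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ simulations. Chen (2021) studies extensions to a limited number of action changes. For Bayesian stopping with finitely many hypotheses, AmaniHamedani et al. (2026) obtain a *multiplicative* guarantee, with horizon exponent of order $1/\varepsilon+\log^*T$. Our guarantee is additive, so it does not replace theirs when the optimal value is small. All of these approximation schemes are at least exponential in $1/\varepsilon$.

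The contributions of this article are of two kinds. On the methodological side, (1) we give a stopping algorithm that is cubic in $T$ and almost polynomial in $1/\varepsilon$, and (2) we extend it to partially observed systems with at most $h$ changes of action. We borrow from Chen and Glasserman and from Goldberg and Chen the idea of subtracting a martingale and solving what remains. The new ingredients are a reduction of any horizon to $O(\varepsilon^{-3})$ and a step that nearly *squares* the error using two nested calls.

On the treatment side, (1) we approximately optimize the worst case over a finite scenario list without assuming IFR, monotonicity or rectangularity, and (2) we prove hardness results for the dependence on $h$ and for interval uncertainty.

Section 2 formulates the models. Section 3 presents the algorithm and its analysis. Section 4 discusses glycemic control, and Section 5 concludes.

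## 2. Model Formulation

The treatment model has five components.

**Time horizon.** Decisions are made at epochs $0,\dots,T-1$.

**States.** There are $n$ health states, an absorbing state, and a set $\mathcal M$ of at least two regimens. The initial regimen and the initial health distribution are known.

**Actions.** At each epoch the physician keeps the current regimen or makes a permitted change. At most $h\ge1$ changes are allowed. If regimens are sets of $d$ drugs and drugs are never withdrawn, one can take $h=d$.

**Reward.** Immediate and terminal rewards are known. They may depend on the epoch, state and action. They are scaled so that the total discounted reward of every trajectory lies in $[0,1]$.

**Probabilities.** Absorption probabilities are known and may depend on the epoch, state and action. Scenario $k\in\{1,\dots,K\}$ specifies a health TPM $Q^k_m$ for each regimen $m$. The same scenario applies at every epoch and is never revealed.

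### 2.1. Time-invariant robust formulation

Policies may be randomized and history-dependent. Let $v_k(\pi)$ be the expected total reward of policy $\pi$ in scenario $k$. Let $\mathcal W$ be a nonempty polytope of probability vectors, given by linear inequalities. Define

$$
\rho(\pi)=\min_{w\in\mathcal W}\sum_{k=1}^K w_kv_k(\pi),\qquad \rho^*=\max_\pi\rho(\pi).
$$

The full simplex gives the worst case over scenarios, and a single point gives a weighted mean. The constraints $w_k\le1/(\alpha K)$ give the conditional value-at-risk (CVaR) at level $\alpha$. Let $S$ denote the size of the model, including $\mathcal W$.

### 2.2. Optimal stopping by simulation

A *stopping problem* is a finite probability tree of depth $T$, with root $o$ and a reward $g(x)\in[0,1]$ at each node $x$. Nodes represent histories, so no Markov property is assumed. For a random path $\omega=(x_0,\dots,x_T)$, write $g_t=g(x_t)$, and similarly for other functions of nodes. The value function is

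$$
V(x_t)=\max_{t\le\tau\le T}\mathbb E[g_\tau\mid x_t],
$$

where $\tau$ ranges over stopping times. It is the smallest supermartingale that dominates $g$.

An algorithm accesses the problem through two calls, each using fresh randomness:

- $\mathrm{SIM}(x)$ returns a random child of $x$.
- $\mathrm{REW}(x)$ returns a random number in $[0,1]$ with mean $g(x)$.

A call, an arithmetic step, or a basic random draw counts as one operation. Noisy rewards are allowed because they make the class of problems closed under our reductions.

**Definition 1.** An *$\varepsilon$-certificate* is a function $F$ of the complete path such that

$$
\mathbb E[F\mid x]\ge g(x)\ \text{ for every node }x,\qquad \mathbb EF\le V(o)+\varepsilon.
$$

An *$\varepsilon$-certificate procedure* takes a path $\omega$ and returns a random number whose mean $F(\omega)$ is an $\varepsilon$-certificate.

The martingale $\mathbb E[F\mid x]$ dominates $g$, so it dominates $V$. In particular, $V(o)\le\mathbb EF\le V(o)+\varepsilon$.

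**Remark 1.** The certificate is *defined* as the mean output of the procedure. Its conditional expectations therefore form an exact martingale, however crude the procedure is. Averaging evaluates that martingale to any desired accuracy.

## 3. Analysis and Algorithm

This section states the results and the ideas behind them. Complete proofs are in Appendix A.

### 3.1. Optimal stopping

The first proposition removes the dependence on the horizon.

**Proposition 1.** *Let $J\ge1$ be an integer. Every stopping problem with horizon $T$ has an associated problem with horizon $J^3$ for which the following hold.*

*(a) Each call to the associated problem can be implemented with $O((T+1)^3J^3)$ operations on the original.*

*(b) A $(1/J)$-certificate procedure for the associated problem, with outputs in $[-B,B]$, gives a $(6/J)$-certificate procedure for the original, with outputs in $[-B-2,B+2]$. It uses one run of the given procedure and $O((T+1)^3J^3)$ further operations.*

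The idea is to skip an epoch when simulation indicates that an equally good reward will almost surely come later. Once rewards are rounded, a path has few last opportunities, so few epochs remain.

The second proposition nearly squares the error.

**Proposition 2.** *Let $H,I\ge1$ be integers, let $\Lambda=2I+1$, and let $0<\delta\le1/\Lambda$ and $0<\xi\le1/2$. Suppose that all stopping problems with horizon at most $H$ have a $\delta$-certificate procedure that uses at most $c$ operations and has outputs in $[-B,B]$, where $c,B\ge1$. Then these problems have a*

$$
\left(\Lambda\delta^2+2^{-I}\delta+4\xi\right)\text{-certificate procedure}
$$

*that uses at most $(HB/\xi)^{O(1)}c^2$ operations and has outputs bounded in absolute value by $B+2H+4$.*

Here we restart the given procedure at every node and take the minimum of the resulting martingales. This gives an exact supermartingale that is everywhere within $\delta$ of $V$. Subtracting its martingale part leaves a stopping problem whose effective range is only $\Lambda\delta$. We rescale that problem and apply the same procedure to it.

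**Algorithm 1.** Certificate procedure for accuracy $\varepsilon$.

1. Shorten the horizon by Proposition 1, with $J=\lceil6/\varepsilon\rceil$.
2. If $\varepsilon\ge\varepsilon_0$, an absolute constant, solve the short problem by nested sampling.
3. Otherwise, solve it by Proposition 2, using Algorithm 1 recursively at an accuracy $\delta$ of order $\sqrt{\varepsilon/\log(1/\varepsilon)}$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every stopping problem of Section 2.2 and every $\varepsilon\in(0,1/16]$, Algorithm 1 is an $\varepsilon$-certificate procedure. Its outputs are $O(\varepsilon^{-3})$ in absolute value, and it uses at most*

$$
(T+1)^3\,(1/\varepsilon)^{C\log\log(1/\varepsilon)}
$$

*operations. Within the same bound one can compute an estimate $\hat V$ with $\mathbb E|\hat V-V(o)|\le\varepsilon$.*

Write $u=\log(1/\varepsilon)$. Apart from the factor $(T+1)^3$, the logarithm of the cost essentially satisfies $\varphi(u)\le2\varphi(u/2)+O(u)$, whose solution is $O(u\log u)$. Proposition 1 is applied at every level, so the overhead at each level is polynomial in *that level's* accuracy.

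### 3.2. Treatment policies

**Proposition 3.** *Consider a controlled process with finitely many histories, horizon $T$, regimen set $\mathcal M$, at most $h$ changes, and a payoff in $[0,1]$ determined by the complete history. Suppose that one operation can sample the next observation given the history and action, test whether a change is permitted, or evaluate the payoff. For $\varepsilon\in(0,1/16]$, there is a randomized policy whose expected payoff is within $\varepsilon$ of optimal and whose decisions each take*

$$
(|\mathcal M|T)^{O(h)}\,(h/\varepsilon)^{O(h\log\log(h/\varepsilon))}\tag{1}
$$

*operations.*

The proof nests $h$ stopping problems. With $h=1$, it provides stopping rules to accompany the value estimate of Theorem 1.

**Theorem 2.** *For the model of Section 2.1, let $\varepsilon\in(0,1/16]$ and $\beta\in(0,1/2]$. A randomized algorithm returns a policy $\bar\pi$ and a number $\hat\rho$ such that, with probability at least $1-\beta$,*

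$$
\rho(\bar\pi)\ge\rho^*-\varepsilon\qquad\text{and}\qquad|\hat\rho-\rho^*|\le\varepsilon.
$$

*The algorithm, and each decision of $\bar\pi$, takes at most $S^{O(1)}\log(1/\beta)$ times (1) operations.*

Neither the number of health states nor the number of scenarios appears in an exponent. The passage from weighted means to the max-min criterion is the standard no-regret argument (Freund and Schapire 1999, Chen et al. 2017).

### 3.3. Limits of tractability

**Proposition 4.** *Assume the randomized Gap Exponential Time Hypothesis, and fix $\varepsilon<1/(2e)$. For no function $f$ can $\rho^*$ be approximated within $\varepsilon$ in time $f(h)S^{o(h)}$. This holds with two health states and regimen-dependent TPMs, for both the mean and the worst-case criterion.*

At fixed accuracy, the exponent $O(h)$ in Theorem 2 is therefore optimal under this hypothesis.

Robust MDPs without rectangularity are known to be hard (Wiesemann et al. 2013). The next result shows that hardness persists under all the hypotheses of Proposition 3 of Zhang et al. (2017) except IFR.

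**Proposition 5.** *Let nature choose a single TPM from an interval set and use it at all epochs. For every fixed $\varepsilon<1/16$, approximating the worst-case value within $\varepsilon$ is NP-hard. This holds even when there are no treatment decisions, rewards are nonincreasing in the health state, and absorption probabilities are nondecreasing in the health state.*

## 4. Application: Glycemic Control

The diabetes model of Zhang et al. (2017) has ten HbA1c states and three medications that are never withdrawn, so $h=3$ and $|\mathcal M|\le8$. Take their sampled TPMs as the scenarios. Theorem 2 then approximately optimizes the sampled worst case, the sampled mean, or a sampled CVaR. The failure of IFR is irrelevant, and refining the HbA1c grid or drawing more samples does not raise the exponent.

This guarantee concerns the listed scenarios. It extends to a continuous uncertainty set if the list is drawn from that set and every member is within $\varepsilon/T$ of a listed scenario, in total variation for each row. A stepwise coupling shows that such a replacement changes any policy's value by at most $\varepsilon$. The worst-case policy for the list is then $2\varepsilon$-optimal for the whole set. Such a list may have to be very long, as Proposition 5 suggests.

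For the posterior mean criterion, no list is needed. Proposition 3 applies directly to a Dirichlet prior on the rows of the TPM, whose predictive distribution is explicit.

These are complexity results. The constants in our proof are far too large for clinical computation, and we report no numerical experiments.

## 5. Conclusions

With finitely many time-invariant scenarios and a fixed number of treatment changes, robust treatment planning has an approximation scheme that is polynomial in the model size and almost polynomial in $1/\varepsilon$. The underlying stopping theorem requires only bounded rewards and conditional simulation.

We have not obtained a fully polynomial scheme. Whether the exponent $\log\log(1/\varepsilon)$ can be replaced by a constant remains open, as does the design of a practical version of Algorithm 1.

## Appendix

## A. Proofs of Propositions and Theorems

We use a standard consequence of Hoeffding's lemma. If each of $\bar X_1,\dots,\bar X_r$ is an average of $R$ independent $[0,1]$-valued variables, then

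$$
\mathbb E\max_{i\le r}|\bar X_i-\mathbb E\bar X_i|\le\sqrt{\log(2r)/(2R)}.\tag{2}
$$

### Proof of Proposition 1

Put $\eta=1/J$ and $R=\lceil J^2\log(2T+2)\rceil$.

*Step 1: Observable rewards.* At each node of a path, average $R$ calls to REW and round down to a multiple of $\eta$. Call the result $\hat g_t$. By unbiasedness and (2),

$$
\mathbb E[\hat g_t\mid x_t]\ge g_t-\eta,\qquad \mathbb E\max_t|\hat g_t-g_t|\le2\eta.\tag{3}
$$

*Step 2: Marks.* At each $t<T$, simulate $J$ independent continuations from $x_t$, together with their rounded rewards. *Mark* $t$ if, in at least one continuation, all later rounded rewards are strictly below $\hat g_t$. Always mark $T$.

The *enlarged history* records the nodes, rounded rewards and marks. The auxiliary randomness does not change the conditional law of the future path, so $V$ remains a supermartingale. By (3), every stopping time $\tau$ of the enlarged history satisfies

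$$
\mathbb E\hat g_\tau\le V(o)+2\eta.\tag{4}
$$

Let $p_t$ be the conditional probability, given the enlarged history through $\hat g_t$, that $\hat g_s<\hat g_t$ for all $s>t$. Then $t$ is marked with conditional probability $1-(1-p_t)^J\le Jp_t$.

On any path, the epochs $t<T$ at which $\hat g_t$ exceeds all later rounded rewards have distinct rounded rewards in $\{\eta,2\eta,\dots,1\}$. There are at most $J$ such epochs, so $\mathbb E\sum_{t<T}p_t\le J$. Markov's inequality gives

$$
\mathbb P(\text{at least }J^3\text{ marks occur before }T)\le\eta.\tag{5}
$$

*Step 3: Waiting for a mark costs little.* Fix $t$, and condition on the enlarged history through $\hat g_t$, before the mark at $t$ is drawn. Call $s\ge t$ *eligible* if $\hat g_s\ge\hat g_t$. Let $\sigma$ be the first marked eligible epoch, or $T$ if there is none. Let $D_s$ be the event that $s$ is eligible and no earlier eligible epoch is marked.

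Suppose that no eligible epoch is marked. The last eligible epoch $s$ then satisfies $s<T$, is unmarked, and has a rounded reward above all later ones. Given the history through $\hat g_s$, the mark at $s$ is independent of the actual future rewards. The probability that no eligible epoch is marked is therefore at most

$$
\sum_{s=t}^{T-1}\mathbb E\big[\mathbf 1_{D_s}\,p_s(1-p_s)^J\big]
\le\frac1J\sum_{s=t}^{T-1}\mathbb E\big[\mathbf 1_{D_s}\big(1-(1-p_s)^J\big)\big]\le\eta.
$$

The first inequality uses $Jp(1-p)^J\le1-(1-p)^J$. The second holds because the summands are probabilities of the disjoint events that $s$ is the first marked eligible epoch. Under the same conditioning, it follows that

$$
\mathbb E\hat g_\sigma\ge\hat g_t-\eta.\tag{6}
$$

*Step 4: The associated problem.* Put $H=J^3$. Let $\sigma_i$ be the $i$th marked epoch, or $T$ if there are fewer than $i$ marks. The associated problem has the empty history as its root, with reward $0$. Its node at depth $i\in\{1,\dots,H\}$ is the enlarged history through $\sigma_i$, with reward $\hat g_{\sigma_i}$. There is one exception: at depth $H$, the reward is $1$ if $\sigma_H<T$.

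By (4) and (5), this problem has value at most $V(o)+3\eta$. Its rewards are read directly from its nodes. Generating the next node, or all rounded rewards and marks along a given path, takes $O((T+1)^2JR)=O((T+1)^3J^3)$ operations. This proves (a).

*Step 5: Transferring the certificate.* Given $\omega$, generate rounded rewards and marks along it. Run the given procedure on the resulting path of the associated problem, and add $2\eta$. If $F'$ is the certificate of the associated problem, the mean output is

$$
F(\omega)=\mathbb E[F'\mid\omega]+2\eta.
$$

Let $N_s$ be the conditional expectation of $F'$ given the enlarged history through $s$. Definition 1 gives $N_s\ge\hat g_s$ at every marked $s\le\sigma_H$. If $\sigma_H<T$, then $N_s=F'\ge1$ for all $s\ge\sigma_H$. Thus $N_s\ge\hat g_s$ at every marked epoch.

The stopping time $\sigma$ of Step 3 is always marked. Optional stopping, (6) and (3) therefore give

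$$
\mathbb E[F'\mid x_t]\ge\mathbb E[\hat g_t\mid x_t]-\eta\ge g_t-2\eta.
$$

Hence $\mathbb E[F\mid x_t]\ge g_t$. Also $\mathbb EF\le V(o)+3\eta+\eta+2\eta=V(o)+6\eta$. This proves (b). □

### Proof of Proposition 2

Consider a problem with horizon $T\le H$.

*Step 1: An exact supermartingale.* For each node $y$, let $F^y$ be the $\delta$-certificate that the given procedure defines for the subtree rooted at $y$. Put

$$
U(x_t)=\min_{s\le t}\mathbb E[F^{x_s}\mid x_t].
$$

Each term is a martingale from time $s$ onward and dominates $V$. Conditional expectation of a minimum is at most the minimum of the conditional expectations, and adding a term only lowers the minimum. Thus $U$ is a supermartingale. The term $s=t$ is at most $V(x_t)+\delta$, so

$$
V\le U\le V+\delta.
$$

Define

$$
A_t=\sum_{s<t}\big(U_s-\mathbb E[U_{s+1}\mid x_s]\big),\qquad N_t=U_t+A_t,
$$

$$
Z_t=N_t-g_t,\qquad Y_t=N_t-V_t.
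$$

The process $A$ is nondecreasing, and $A_{t+1}$ is known at time $t$. The process $N$ is a martingale with values in $[0,2H+2]$. By optional stopping,

$$
Y_t=\min_{\tau\ge t}\mathbb E[Z_\tau\mid x_t].
$$

In particular, $Y$ is a submartingale. Moreover,

$$
Z_t\ge A_t,\qquad Y_t\le\min\{Z_t,\ A_t+\delta\}.\tag{7}
$$

*Step 2: Truncation.* Let $Z'_t=\min\{Z_t,\Lambda\delta\}$, and let $\tau$ minimize $\mathbb EZ'_\tau$. We claim that

$$
\mathbb EZ'_\tau\ge Y_0-2^{-I}\delta.\tag{8}
$$

For $0\le j\le I$, let $\theta_j$ be the first $t<T$ with $A_{t+1}>2j\delta$, or $\infty$ if there is none. This is a stopping time, and $A_{\theta_j}\le2j\delta$ when it is finite. The event

$$
E_j=\{\theta_j<\tau\}=\{A_\tau>2j\delta\}
$$

is determined at time $\theta_j$.

On $E_j$, one could replace $\tau$ by an optimal continuation for $Z$ from $\theta_j$. Since $Z'\le Z$ and $\tau$ is optimal for $Z'$, (7) gives

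$$
\mathbb E[Z'_\tau\mathbf 1_{E_j}]\le\mathbb E[Y_{\theta_j}\mathbf 1_{E_j}]\le(2j+1)\delta\,\mathbb P(E_j).
$$

For $j<I$, the inequality $Z\ge A$ and the inclusion $E_{j+1}\subseteq E_j$ give

$$
\mathbb E[Z'_\tau\mathbf 1_{E_j}]\ge2j\delta\,\mathbb P(E_j)+2\delta\,\mathbb P(E_{j+1}).
$$

Comparing the two bounds yields $\mathbb P(E_{j+1})\le\mathbb P(E_j)/2$. Hence $\mathbb P(E_I)\le2^{-I}$.

Outside $E_I$, (7) gives $Y_\tau\le\min\{Z_\tau,\Lambda\delta\}=Z'_\tau$. On $E_I$, we have $Y_{\theta_I}\le\Lambda\delta\le Z'_\tau+\delta$. Since $Y$ is a submartingale,

$$
Y_0\le\mathbb EY_{\tau\wedge\theta_I}\le\mathbb EZ'_\tau+2^{-I}\delta,
$$

which is (8).

*Step 3: Evaluation.* To estimate $\mathbb E[F^{x_s}\mid x_t]$, simulate $R$ completions from $x_t$. Run the given procedure, rooted at $x_s$, on each completion, and average. Taking the minimum over $s\le t$ and clipping to $[0,2]$ estimates $U(x_t)$ with expected absolute error at most $(H+1)B/\sqrt R$.

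Averaging such estimates at $R$ sampled children estimates $\mathbb E[U_{t+1}\mid x_t]$, with additional error at most $1/\sqrt R$. Averaging $R$ calls to REW estimates $g_t$.

The quantities $N_t$ and $Z_t$ are signed sums of at most $2H+2$ of these terms. Taking $R=(HB/\xi)^{O(1)}$ therefore gives estimates

$$
\hat N_t\in[0,2H+2],\qquad \hat Z'_t\in[0,\Lambda\delta]
$$

of $N_t$ and $Z'_t$, after clipping. At every node, each has expected absolute error at most $\xi$ and costs $(HB/\xi)^{O(1)}c$ operations.

*Step 4: The second call.* Define a residual stopping problem on the same tree, whose reward call returns $1-\hat Z'_t/(\Lambda\delta)$. Let $\tilde g$ be the mean of this call, and let $\tilde V$ be the resulting value function. At every node,

$$
\big|\Lambda\delta(1-\tilde g)-Z'\big|\le\xi.\tag{9}
$$

Run the given procedure on the residual problem. Let $\hat G$ be its output and $G$ its $\delta$-certificate. Return

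$$
\hat N_T-\Lambda\delta(1-\hat G)+2\xi,
$$

and let $F(\omega)$ be the mean of this output. At every node $x$, the certificate property of $G$ and (9) give

$$
\mathbb E[F\mid x]\ge N(x)-\xi-\Lambda\delta(1-\tilde g(x))+2\xi\ge N(x)-Z'(x)\ge g(x).
$$

By (8) and (9), $\Lambda\delta(1-\tilde V(o))\ge Y_0-2^{-I}\delta-\xi$. Since $N_0-Y_0=V(o)$,

$$
\mathbb EF\le N_0+3\xi-\Lambda\delta\big(1-\tilde V(o)-\delta\big)\le V(o)+\Lambda\delta^2+2^{-I}\delta+4\xi.
$$

The second call makes at most $c$ reward calls, each costing $(HB/\xi)^{O(1)}c$ operations. The output has absolute value at most $(2H+2)+(1+B)+1$. □

### Proof of Theorem 1

Put $J=\lceil6/\varepsilon\rceil$, $\eta=1/J$ and $H=J^3$. By Proposition 1, it suffices to construct an $\eta$-certificate procedure for horizon $H$.

*Base case.* For $\varepsilon\ge\varepsilon_0$, both $H$ and $1/\eta$ are bounded by constants. Estimate $V(x)$ recursively by the larger of two averages: that of $R$ reward calls, and that of the estimates at $R$ sampled children. The expected error is at most $2(H+1)/\sqrt R$.

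For a sufficiently large constant $R$, we can thus estimate the martingale

$$
N_t=V_t+\sum_{s<t}\big(V_s-\mathbb E[V_{s+1}\mid x_s]\big)
$$

at time $H$ with expected error at most $\eta/2$. Add $\eta/2$ to this estimate. Since $N\ge V$ and $N_0=V(o)$, the result is an $\eta$-certificate procedure. Its cost and outputs are bounded by constants.

*Recursive case.* For $\varepsilon<\varepsilon_0$, take $I=\lceil\log_2(3J)\rceil$, $\Lambda=2I+1$ and $\xi=\eta/12$. Let $\delta$ be the largest power of $1/2$ with $\Lambda\delta^2\le\eta/3$. Then

$$
\Lambda\delta^2+2^{-I}\delta+4\xi\le\eta.
$$

Write $u=\log(1/\varepsilon)$ and $u'=\log(1/\delta)$. Since $\Lambda=O(u)$, we can choose $\varepsilon_0$ small enough that

$$
\Lambda\delta\le1,\qquad 2\varepsilon\le\delta\le1/16,\qquad u'\le u/2+\log u\le3u/4.\tag{10}
$$

The recursion therefore terminates, and Proposition 2 gives correctness by induction. The output bound satisfies $B(\varepsilon)\le B(\delta)+O(\varepsilon^{-3})$. Because $\delta\ge2\varepsilon$, this sums to $B(\varepsilon)=O(\varepsilon^{-3})$.

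*Cost.* Suppose that accuracy $\delta$ costs at most $(T+1)^3e^{\varphi(u')}$ operations for every horizon $T$. Apply Proposition 2 with $c=(H+1)^3e^{\varphi(u')}$, and then Proposition 1. All other factors are polynomial in $1/\varepsilon$. Accuracy $\varepsilon$ therefore costs at most $(T+1)^3e^{\varphi(u)}$, where

$$
\varphi(u)\le2\varphi(u')+C_1u
$$

for an absolute constant $C_1$.

Let $u_0=u,u_1,\dots,u_D$ be the successive arguments, ending in the base case. By (10), $D=O(\log u)$ and

$$
2^iu_i\le u\prod_{j<i}\left(1+\frac{2\log u_j}{u_j}\right)\le C_2u\qquad(i\le D).
$$

The product is bounded by an absolute constant because the $u_j$ decrease geometrically and remain at least $\log(1/\varepsilon_0)$ for $j<D$. Since $u_D\ge\log16$, we also have $2^D=O(u)$. Consequently,

$$
\varphi(u)\le2^D\varphi(u_D)+C_1\sum_{i<D}2^iu_i=O(u\log u),
$$

which is the stated bound.

To estimate $V(o)$, average $O(\varepsilon^{-8})$ outputs of the $(\varepsilon/2)$-certificate procedure on independent simulated paths. The bias and standard deviation are each at most $\varepsilon/2$. The extra cost is absorbed by enlarging $C$. □

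### Proof of Proposition 3

Let $V_j(x)$ be the optimal expected payoff at history $x$ with $j$ changes left. For a permitted change $a$, let $G_j(x,a)$ be the expected value of $V_{j-1}$ at the next history after that change.

For $j\ge1$, consider the tree of histories obtained by keeping the current regimen. Give each leaf its payoff. Give each other node the reward $\max_aG_j(x,a)$, or $0$ if no change is permitted. The Bellman equation shows that $V_j$ is the value function of this stopping problem.

Put $\eta=\varepsilon/(13h^2)$. We construct $[0,1]$-valued estimators of $V_j$ whose bias is at most $2j\eta$ at every history. For $j=0$, simulate to the end and return the payoff.

For $j\ge1$, estimate each $G_j(x,a)$ by averaging $\lceil\eta^{-2}\log(2|\mathcal M|)\rceil$ independent runs. Each run simulates the change and then calls the estimator of $V_{j-1}$. Use the maximum of these averages as the reward call. By (2), its mean is within $(2j-1)\eta$ of the true reward. The values of the two stopping problems differ by at most the same amount. Applying Theorem 1 at accuracy $\eta$ and clipping to $[0,1]$ gives bias at most $2j\eta$.

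Each level multiplies the cost by at most $(|\mathcal M|T)^{O(1)}(1/\eta)^{O(\log\log(1/\eta))}$. Thus $h$ levels cost at most (1).

Now put $\gamma=(2h+1)\eta$. At each decision, use $O(\eta^{-2}\log(|\mathcal M|T/\eta))$ repetitions to estimate $V_j(x)$ and every $G_j(x,a)$. By Hoeffding's inequality, all errors are at most $\gamma$, except with probability $\eta/T$. Make a change $a$ if

$$
\hat G_j(x,a)\ge\hat V_j(x)-2\gamma
$$

for some permitted $a$. Otherwise keep the regimen.

Suppose the estimates are accurate. If the policy keeps the regimen, then $G_j(x,a)<V_j(x)$ for every $a$, so keeping it is exactly optimal. If it makes change $a$, then $G_j(x,a)\ge V_j(x)-4\gamma$.

The total loss is the expected sum of these one-step Bellman gaps. There are at most $h$ changes, and an inaccurate decision has gap at most $1$. The loss is therefore at most $4h\gamma+\eta\le\varepsilon$. □

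### Proof of Theorem 2

Fix $w\in\mathcal W$ and treat it as a prior on scenarios. At any history of positive probability, the posterior weight of scenario $k$ is proportional to $w_k$ times the product of its transition probabilities along that history. The next observation can thus be sampled in $S^{O(1)}$ operations. On histories of probability zero under $w$, let the policy keep its regimen.

Put $\eta=\varepsilon/6$. Proposition 3 provides a policy $\pi(w)$ with

$$
w\cdot v(\pi(w))\ge\max_\pi w\cdot v(\pi)-\eta\ge\rho^*-\eta.\tag{11}
$$

Let $\gamma=\eta/K$ and $L=\lceil K/\eta^2\rceil$. For $i=1,\dots,L$, solve the convex quadratic program

$$
w^i=\arg\min_{w\in\mathcal W}\Big\{\gamma\,w\cdot\sum_{j<i}\hat v^j+\tfrac12\|w\|_2^2\Big\}.
$$

Set $\pi^i=\pi(w^i)$. Simulate $\pi^i$ in every scenario to obtain an estimate $\hat v^i\in[0,1]^K$ of $v(\pi^i)$. With $O(\eta^{-2}\log(KL/\beta))$ runs per scenario and iteration, all estimation errors are at most $\eta$ with probability at least $1-\beta$. We work on this event.

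The standard bound for following the regularized leader (Shalev-Shwartz 2012, Chapter 2) states that, for every $w\in\mathcal W$,

$$
\sum_{i=1}^L(w^i-w)\cdot\hat v^i\le\frac1{2\gamma}+\gamma\sum_{i=1}^L\|\hat v^i\|_2^2.
$$

The right side is at most $3\eta L/2$.

Let $\bar\pi$ choose one of $\pi^1,\dots,\pi^L$ uniformly at the outset and then follow it. By (11), every $w\in\mathcal W$ satisfies

$$
w\cdot v(\bar\pi)\ge\frac1L\sum_{i=1}^Lw^i\cdot v(\pi^i)-\tfrac72\eta\ge\rho^*-\tfrac92\eta.
$$

Finally, $\hat\rho=\min_{w\in\mathcal W}w\cdot L^{-1}\sum_i\hat v^i$ is within $\eta$ of $\rho(\bar\pi)$, and hence within $\varepsilon$ of $\rho^*$. All additional factors in the running time are polynomial in $S$ and $1/\varepsilon$, apart from $\log(1/\beta)$. □

### Proof of Proposition 4

Manurangsi (2020) proves the following under the stated hypothesis. Fix $\gamma>0$. No algorithm running in time $f(h)S^{o(h)}$ distinguishes set systems of size $S$ in which $h$ sets cover the universe from those in which every $h$ sets cover at most a fraction $1-1/e+\gamma$.

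Use one scenario for each element and one regimen for each set, plus an initial regimen representing the empty set. The health states are *ill* and *cured*, with cured permanent. The patient starts ill, and a regimen cures the patient in one step exactly when its set contains the scenario's element. Take $T=h$, permit every change, and give reward $1$ for being cured at time $T$.

If a cover exists, trying its sets in turn gives value $1$ in every scenario. Otherwise, any deterministic policy tries at most $h$ sets along its single history of continued illness. Its mean value is therefore at most $1-1/e+\gamma$. This bound also holds for randomized policies and for the worst-case criterion. Choosing $\gamma<1/e-2\varepsilon$ completes the reduction. □

### Proof of Proposition 5

Håstad (2001) proves that, for every $\gamma>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $1/8-\gamma$ of the clauses. Take such a formula with $q$ variables and $r$ clauses, each on distinct variables.

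For each variable $i$, create health states $u_i$, $(i,1,b)$ and $(i,2,b)$, where $b\in\{0,1\}$. From $u_i$, move to $(i,1,1)$ with probability $\theta_i$ and to $(i,1,0)$ otherwise. Both probabilities have interval $[0,1]$. The subsequent moves

$$
(i,1,b)\to(i,2,b)\to u_{i+1}
$$

are deterministic, and $u_{q+1}$ has a self-loop.

Precede $u_1$ by a deterministic chain of $3qr$ waiting states. Choose the initial distribution so that the patient reaches $u_1$ at time $3qc$, where $c$ is uniform on $\{1,\dots,r\}$. Order the states so that the waiting states and $u_{q+1}$ come first, and so that

$$
(i,1,0)<(i,1,1),\qquad(i,2,1)<(i,2,0).
$$

Absorption probabilities are zero except in two cases:

- If clause $c$ contains variable $i$ positively, absorption at time $3qc+3i-2$ is certain in all states at or above $(i,1,1)$.
- If clause $c$ contains its negation, absorption at time $3qc+3i-1$ is certain in all states at or above $(i,2,0)$.

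These probabilities are nondecreasing in the health state. Give reward $1$ for survival to $T=3q(r+1)$ and no other reward.

During $[3qc,3q(c+1))$, patients with any other value of $c$ are waiting or in $u_{q+1}$, so they face no risk. A patient with value $c$ survives exactly when the sampled bits violate clause $c$. The expected reward is thus the expected fraction of violated clauses under independent bits with means $\theta_i$.

This function is multilinear in $\theta$, so its minimum is attained at a Boolean assignment. The worst-case value is therefore either $0$ or at least $1/8-\gamma$. Choosing $\gamma<1/8-2\varepsilon$ completes the proof. □
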